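# Lagrange Multipliers for Set Functions with Analytic Expansions

Claude

*Autonomous unpublished manuscript*

A multiplier rule is proved for the optimal selection of a subset of a finite atomless measure space under finitely many constraints. Morris's rule requires each set function to be additive to first order at the optimal set. Here the additive part is replaced by set functions which are continuous at that set and have bounded holomorphic extensions to fractional sets. Such functions need not have a derivative in Morris's sense. Equality constraints are admitted if they are continuous and their analytic parts are uniformly continuous. It is shown that analyticity cannot be weakened to infinite differentiability on $L_\infty$. For a class of quadratic problems with Fourier multiplier kernels, every regular local minimum is found to be global.

## 1. Introduction

Problems in which the unknown is a measurable set were given a Kuhn–Tucker theory by Morris [1]. His necessary condition [1, Theorem 2.3] assumes that adding or removing a small set $E$ changes each function by an integral over $E$, with an error that is small relative to the measure of $E$. This assumption fails in many problems of design, where the first order effect of a small inclusion depends on its shape. A simple instance shows the difficulty.

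**Example 1.1.** A part $\Omega$ of a bounded region in $\mathbf R^3$ is to be filled with material magnetized along a unit vector $e$. The energy of the resulting field is proportional to

$$\int \frac{(\xi\cdot e)^2}{|\xi|^2}\,|\hat\chi_\Omega(\xi)|^2\,d\xi .$$

The ratio of this integral to the volume of $\Omega$ is unchanged by dilation. It is near $1$ for a thin plate normal to $e$ and near $0$ for a thin plate parallel to $e$, however small the plates are. The energy is differentiable in Morris's sense at no set (see Section 4).

We shall study the following problem.

**Problem 1.1.** Let $(X,\mathcal A,m)$ be a measure space and let $F,G_1,\dots,G_n,H_1,\dots,H_k$ be real functions on $\mathcal A$. Minimize $F(\Omega)$ subject to $G_i(\Omega)\le 0$, $i=1,\dots,n$, and $H_j(\Omega)=0$, $j=1,\dots,k$.

Morris treated the case $k=0$. Extensions to second order conditions [2] and to several unknown sets [3] keep his notion of derivative. Outside that class, Raitums [4] obtained a maximum principle with integral constraints for control in the coefficients of a second order elliptic equation. Wachsmuth [5] treated a scalar equation with measurable coefficients and no state constraints. Both arguments use the particular equation.

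The conditions of Amstutz and Ciligot-Travain [6] allow cone constraints, but are expressed through shape and topological derivatives, which must first be shown to exist. The multiplier rule of Fattorini and Frankowska [7] holds in complete metric spaces. It applies to variations which persist at neighbouring points, and an expansion at the optimum alone does not supply these.

Our purpose is to give a rule which needs neither a derivative nor any geometry on $X$. In Theorem 3.2 the additive term of Morris's expansion is replaced by *analytic* set functions which are continuous at the optimal set. Equality constraints must in addition be continuous near that set, with uniformly continuous analytic parts. The conclusion is that, for one choice of multipliers, the separate effects on the Lagrangian of finitely many small disjoint perturbations have an asymptotically nonnegative sum, whatever their shapes. For differentiable functions this is exactly Morris's conclusion.

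The hypothesis on the objective and the inequality constraints holds for functionals with a Taylor expansion of order $p$ in $L_p$, for any positive integer $p$. It also holds for continuous polynomials in the solution of any two-phase Lax–Milgram problem. Examples 3.1 and 3.2 show that the theorem fails if "analytic" is replaced by "$C^\infty$," or if its conclusion is demanded uniformly of every small set.

Morris combines perturbations by Liapunov's theorem, which requires additivity. We take sparse random unions instead, and show that an analytic set function is nearly additive on them. This is related to the cluster expansions of Duerinckx and Gloria [8], who used energy estimates to prove that homogenized coefficients depend analytically on a Bernoulli parameter. Our estimates use only a bound on a holomorphic extension.

## 2. Analytic Set Functions

**Assumption.** The measure space $(X,\mathcal A,m)$ is atomless and $0<mX<\infty$.

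Sets differing by a null set are identified, and continuity refers to the metric $\rho(\Omega_1,\Omega_2)=m(\Omega_1\triangle\Omega_2)$. Since $m$ is atomless, every $W\in\mathcal A$ contains an increasing family $W(v)$, $0\le v\le1$, with $mW(v)=v\,mW$.

Fix $\Omega^*\in\mathcal A$ and write

$$\sigma=1-2\chi_{\Omega^*},\qquad \delta F(E)=F(\Omega^*\triangle E)-F(\Omega^*).$$

In the terminology of [1], $F$ is *differentiable* at $\Omega^*$ with derivative $f\in L_1$ if $\delta F(E)=\int_E\sigma f\,dm+o(mE)$. The function $f$ *separates* $\Omega^*$ if $\sigma f\ge0$ a.e.

A *packing* is a finite family of disjoint measurable sets. Its *mass* is the sum of their measures and its *mesh* is the largest of their measures. For $\eta>0$ put

$$U_\eta=\{w\in\mathbf C:\operatorname{dist}(w,[0,1])<\eta\}.$$

**Definition 2.1.** A set function $P:\mathcal A\to\mathbf R$ is *analytic* at $\Omega^*$ if there are $\eta,M>0$ with the following property. For every packing $E_1,\dots,E_N$ of mass less than $\eta$ there is a holomorphic function $f$ on $U_\eta^N$ with $|f|\le M$ and

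$$f(\xi)=\delta P\Big(\bigcup_{\xi_i=1}E_i\Big),\qquad \xi\in\{0,1\}^N .$$

The essential point is that $\eta$ and $M$ do not depend on the packing.

**Definition 2.2.** A set function $F$ has an *analytic expansion* at $\Omega^*$ if there are finitely many set functions $P_l$, analytic and continuous at $\Omega^*$, and reals $c_l$ such that

$$\delta F(E)=\sum_l c_l\,\delta P_l(E)+o\Big(mE+\sum_l|\delta P_l(E)|\Big)\qquad\text{as } mE\to0 .$$

The expansion is *uniform* if the $P_l$ are uniformly continuous on some ball about $\Omega^*$.

A differentiable set function has a uniform analytic expansion, with $P_1(\Omega)=\int_\Omega f\,dm$. If $F_1,\dots,F_s$ have analytic expansions, so does $u(F_1,\dots,F_s)$ whenever $u$ is differentiable at $(F_1(\Omega^*),\dots,F_s(\Omega^*))$.

**Example 2.1.** Let $P(\Omega)=\hat P(\chi_\Omega)$, where $\hat P$ is bounded and holomorphic on the set of complex $z\in L_\infty$ with essential range in $U_\eta$. Then $P$ is analytic at every $\Omega^*$. Indeed $U_\eta$ is invariant under $w\mapsto1-w$, so we may take

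$$f(\zeta)=\hat P\Big(\chi_{\Omega^*}+\sigma\sum_i\zeta_i\chi_{E_i}\Big)-P(\Omega^*).$$

In particular every continuous real polynomial on $L_\infty$ defines an analytic set function.

**Example 2.2.** Let $p$ be a positive integer and $F(\Omega)=\hat F(\chi_\Omega)$. Suppose that

$$\hat F(\chi_{\Omega^*}+h)=\hat F(\chi_{\Omega^*})+\Pi(h)+o(\|h\|_p^p)$$

with $\Pi$ a continuous polynomial on $L_p$. Since $\|\sigma\chi_E\|_p^p=mE$ and $\Pi$ is Lipschitz on bounded sets, $F$ has a uniform analytic expansion. The case $p=1$ appears in [1]. Example 1.1 belongs to the case $p=2$.

**Example 2.3.** Let $Y$ be any closed subspace of $L_2(X;\mathbf R^d)$ and let $g\in L_2(X;\mathbf R^d)$. Let $a_0,a_1$ be bounded measurable matrix fields with $a_lv\cdot v\ge\alpha|v|^2$, where $\alpha>0$. Define $e_\Omega\in Y$ by

$$\int \big(a_0+\chi_\Omega(a_1-a_0)\big)e_\Omega\cdot v\,dm=\int g\cdot v\,dm,\qquad v\in Y .$$

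Replace $\chi_\Omega$ by a function $z$ with values in $U_\eta$, where $\eta\|a_1-a_0\|_\infty\le\alpha/2$. The corresponding operator on the complexification of $Y$ is affine in $z$ and coercive with constant $\alpha/2$. Hence, as is well known, the solution is a bounded holomorphic function of $z$. Subtracting two equations also gives

$$\alpha\|e_{\Omega'}-e_\Omega\|_2\le\|\chi_{\Omega\triangle\Omega'}(a_1-a_0)e_\Omega\|_2 .$$

Thus $\Pi(e_\Omega)$ is analytic and continuous at every set, for each continuous polynomial $\Pi$ on $L_2$. Taking for $Y$ a space of gradients or strains gives compliances and least squares criteria in conduction and elasticity. No elliptic regularity is used.

For a function $f$ on $\{0,1\}^N$, let $\tilde f$ be the polynomial which agrees with $f$ there and is affine in each variable. This is Owen's multilinear extension [9]. If $\xi_1,\dots,\xi_N$ are independent $\{0,1\}$-valued random variables with means $\theta_i$, then $\mathbb E f(\xi)=\tilde f(\theta)$.

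**Lemma 2.1.** *For each $\eta>0$ there is $r\in(0,1)$, independent of $N$, with the following property. If $f$ is holomorphic on $U_\eta^N$ and $|f|\le M$, then $|\tilde f(\theta)|\le M$ for all complex $\theta$ with $\|\theta\|_\infty\le r$. Consequently the homogeneous parts of $\tilde f$ satisfy*

$$|\tilde f_l(\theta)|\le M\big(\|\theta\|_\infty/r\big)^l,\qquad \theta\in\mathbf C^N. \tag{2.1}$$

*Proof.* We represent $\tilde f$ by a Riesz product. Let $\pi$ map the unit disc conformally onto $U_\eta$, with $\pi(0)=0$ and $\pi(a)=1$ for some $a\in(0,1)$. Choose $c\in(a,1)$, and put $b=a/c$ and $r=(1-b)/2$. For $|w|\le r$ the function

$$k_w(\zeta)=1+2\operatorname{Re}\Big(w\sum_{l\ge1}b^l\bar\zeta^{\,l}\Big),\qquad|\zeta|=1,$$

is nonnegative and has mean $1$ on the circle. If $g$ is holomorphic near the closed disc, its power series shows that the mean of $gk_w$ is $(1-w)g(0)+wg(b)$.

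Apply this in each variable to $g(\zeta)=f(\pi(c\zeta_1),\dots,\pi(c\zeta_N))$. It follows that $\tilde f(\theta)$ is the integral of $g$ against the probability density $\prod_ik_{\theta_i}(\zeta_i)$ on the torus. Hence $|\tilde f(\theta)|\le M$. Cauchy's inequalities for $w\mapsto\tilde f(w\theta)$ give (2.1). Q.E.D.

A family of sets has *multiplicity* at most $J$ if no point belongs to more than $J$ of its members. The next lemma allows several packings to be superposed.

**Lemma 2.2.** *Let $P$ be analytic at $\Omega^*$ with constants $\eta,M$, and let $J$ be a positive integer. There is $\eta'>0$, depending only on $\eta$ and $J$, with the following property. If $E_1,\dots,E_N$ have multiplicity at most $J$ and $m(A\cup\bigcup_iE_i)<\eta$, then*

$$\xi\mapsto\delta P\Big(A\cup\bigcup_{\xi_i=1}E_i\Big)$$

*extends from $\{0,1\}^N$ to a holomorphic function on $U_{\eta'}^N$ bounded by $M$.*

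*Proof.* The polynomial $1-\prod_{i=1}^j(1-w_i)$ maps $[0,1]^j$ into $[0,1]$. Choose $\eta'$ so that it maps $U_{\eta'}^j$ into $U_\eta$ for every $j\le J$.

Let $(C_l)$ be the partition of $A\cup\bigcup_iE_i$ generated by $A,E_1,\dots,E_N$, and take the function which Definition 2.1 assigns to this packing. For its $l$-th variable substitute $1$ if $C_l\subseteq A$, and $1-\prod_{i:\,C_l\subseteq E_i}(1-\zeta_i)$ otherwise. Q.E.D.

We shall use two classical inequalities. Littlewood's inequality [10] states that, for an absolute constant $C$ and every finite real matrix $(c_{ij})$,

$$\Big(\sum|c_{ij}|^{4/3}\Big)^{3/4}\le C\sup\Big\{\Big|\sum c_{ij}x_iy_j\Big|:|x_i|,|y_j|\le1\Big\}.$$

The Efron–Stein inequality [11, Theorem 3.1] states, for $\xi$ as above and real $f$, that

$$\operatorname{Var}f(\xi)\le\sum_i\theta_i(1-\theta_i)\,\mathbb E\big(f|_{\xi_i=1}-f|_{\xi_i=0}\big)^2 .$$

**Lemma 2.3** (Random unions). *Let $P$ be analytic at $\Omega^*$ with constants $\eta,M$. Let $E_1,\dots,E_N$ have multiplicity at most $J$ and measures at most $h$, and let $m(A\cup\bigcup_iE_i)<\eta$. Form a random union $S$ by selecting each $E_i$ independently with probability $\theta_i$. There are $C,t_0>0$, depending only on $\eta,M,J$, such that the following statements hold.*

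(a) $\sum_i|\delta P(A\cup E_i)-\delta P(A)|\le C$.

(b) *If all $\theta_i\le t\le t_0$, then* $\big|\mathbb E\,\delta P(S)-\sum_i\theta_i\,\delta P(E_i)\big|\le Ct^2$.

(c) *If all $\theta_i\le t\le t_0$ and $\kappa=\sup\{|\delta P(E)|:mE\le2h,\ mE<\eta\}$, then*

$$\mathbb E\Big(\delta P(S)-\sum_i\theta_i\,\delta P(E_i)\Big)^2\le C(t^3+\kappa^{2/3}).$$

(d) *If $\omega$ is a nondecreasing modulus of continuity for $\delta P$ on $\{E:mE<\eta\}$, then* $\operatorname{Var}\delta P(S)\le C\omega(h)$.

(e) *If all $\theta_i=1/Q$ with $Q$ a positive integer, then*

$$\mathbb E\sup_{D\subseteq S}|\delta P(A\cup D)-\delta P(A)|\le C/Q .$$

*Proof.* Let $f$ be the function of Lemma 2.2, let $r$ correspond to $\eta'$ in Lemma 2.1, and put $t_0=r/2$.

(a) The differences in question are the coefficients of $\tilde f_1$. Apply (2.1) at the vector of their signs.

In (b), (c) and (d) we take $f$ corresponding to $A=\varnothing$, and write $d_i=\delta P(E_i)$.

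(b) Here $\mathbb E\,\delta P(S)=\tilde f(\theta)$, $\tilde f_0=0$ and $\tilde f_1(\theta)=\sum\theta_id_i$. Sum (2.1) over $l\ge2$.

(c) Put $g(\zeta)=f(\zeta)-\sum\zeta_id_i$. By (a), $|g|\le C$ on $U_{\eta'}^N$. The function $g$ vanishes at $0$ and at the unit vectors $e_i$. For $i\ne j$ let

$$c_{ij}=g(e_i+e_j)=\delta P(E_i\cup E_j)-d_i-d_j,$$

and put $c_{ii}=0$. Then $|c_{ij}|\le3\kappa$ and

$$\sum c_{ij}x_iy_j=\tilde f_2(x+y)-\tilde f_2(x)-\tilde f_2(y).$$

By (2.1) and Littlewood's inequality, $\sum|c_{ij}|^{4/3}\le C$. Hence $\sum c_{ij}^2\le C\kappa^{2/3}$.

Now apply Lemma 2.1 to the bounded holomorphic function $g^2$. Its multilinear extension has no constant or linear part, and its quadratic part is $\sum_{i<j}c_{ij}^2\theta_i\theta_j$. Therefore

$$\mathbb E\,g(\xi)^2\le C\kappa^{2/3}+Ct^3 .$$

Also $\mathbb E(\sum(\xi_i-\theta_i)d_i)^2\le\sum d_i^2\le C\kappa$ by (a), and $\kappa\le M$. These estimates give (c), because

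$$\delta P(S)-\sum\theta_id_i=g(\xi)+\sum(\xi_i-\theta_i)d_i .$$

(d) The difference $f|_{\xi_i=1}-f|_{\xi_i=0}$ is independent of $\xi_i$, and $S\cup E_i=S$ when $\xi_i=1$. The Efron–Stein inequality thus reads

$$\operatorname{Var}\delta P(S)\le\mathbb E\sum_i\theta_i\big(\delta P(S\cup E_i)-\delta P(S)\big)^2 .$$

Each difference is at most $\omega(h)$ in modulus. Apply (a) with $S$ in place of $A$.

(e) Give each index $i$ one of $Q$ colours, independently and uniformly. Let $S_l$ be the union of the sets of colour $l$. Each $S_l$ has the law of $S$. Any sets $D_l\subseteq S_l$, $l=1,\dots,Q$, have multiplicity at most $J$, so (a) applies to them. Taking suprema gives

$$\sum_{l=1}^Q\ \sup_{D\subseteq S_l}|\delta P(A\cup D)-\delta P(A)|\le C$$

for every colouring. Take expectations. Q.E.D.

## 3. Local Theory

Since no derivative is available, separation must be expressed through the set function itself. We use sums over packings, in the manner of the Burkill integral [12].

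**Definition 3.1.** A set function $L$ is *stationary* at $\Omega^*$ if for every $\epsilon>0$ there is $h>0$ such that

$$\sum_{E\in\mathcal E}\delta L(E)\ge-\epsilon\qquad\text{for every packing }\mathcal E\text{ of mesh at most }h .$$

**Proposition 3.1.**

(i) *If $L$ is differentiable at $\Omega^*$ with derivative $\ell$, then $L$ is stationary there if and only if $\ell$ separates $\Omega^*$.*

(ii) *If $L$ is stationary at $\Omega^*$ and $\epsilon>0$, there are $h>0$ and a set $N$ with $mN<\epsilon$ such that $\delta L(E)\ge-\epsilon\,mE$ whenever $E\subseteq X\setminus N$ and $mE\le h$.*

(iii) *If $X\subseteq\mathbf R^d$ carries Lebesgue measure and $L$ is stationary at $\Omega^*$, then for almost every $x\in X$*

$$\lim_{r\to0}\ r^{-d}\inf\{\delta L(E):E\subseteq X\cap B(x,r)\}=0 .$$

*Proof.* (i) As the mesh tends to zero, $\sum\delta L(E)=\int_{\bigcup\mathcal E}\sigma\ell\,dm+o(1)$ uniformly. Every measurable set is the union of packings of arbitrarily small mesh. Thus stationarity means that $\sigma\ell$ has a nonnegative integral over every set.

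(ii) Take $h$ corresponding to $\epsilon^2/2$ in Definition 3.1. Choose a maximal disjoint family of sets with $0<mE\le h$ and $\delta L(E)<-\epsilon\,mE$. It is countable, and each finite subfamily has mass at most $\epsilon/2$. Its union serves as $N$.

(iii) Let $Y_\epsilon$ consist of those $x\in X$ for which arbitrarily small closed balls $B$ centred at $x$ contain a set $E\subseteq X$ with $\delta L(E)<-\epsilon|B|$. Suppose $Y_\epsilon$ has outer measure $c>0$. By Vitali's covering theorem there are finitely many disjoint balls of this kind, as small as we please, with total volume at least $c/2$. The corresponding sets $E$ form a packing with $\sum\delta L(E)\le-\epsilon c/2$, contrary to stationarity. Hence every $Y_\epsilon$ is null. Q.E.D.

By (iii), topological derivatives of a stationary function are nonnegative almost everywhere, whenever they exist. The exceptional null set is the same for all shapes of inclusion.

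A feasible set $\Omega^*$ is a *local minimum* if it minimizes $F$ among the feasible sets in some ball about $\Omega^*$. We call it *regular* if the following two conditions hold.

1. There are packings $\mathcal E_\nu$ with mesh tending to zero such that $\limsup_\nu\sum_{E\in\mathcal E_\nu}\delta G_i(E)<0$ whenever $G_i(\Omega^*)=0$, and $\sum_{E\in\mathcal E_\nu}\delta H_j(E)\to0$ for all $j$.
2. No combination $\sum\mu_jH_j$ with $\mu\ne0$ is stationary at $\Omega^*$.

**Theorem 3.2** (Necessary condition for a constrained local minimum). *Let $(X,\mathcal A,m)$ be a finite atomless measure space and let $\Omega^*$ be a local minimum for Problem 1.1. Suppose that*

(i) *$F,G_1,\dots,G_n$ have analytic expansions at $\Omega^*$;*

(ii) *$H_1,\dots,H_k$, if present, are continuous near $\Omega^*$ and have uniform analytic expansions at $\Omega^*$.*

*Then there are nonnegative reals $\lambda_0,\dots,\lambda_n$ and reals $\mu_1,\dots,\mu_k$, not all of these numbers zero, such that $\lambda_iG_i(\Omega^*)=0$ for $i=1,\dots,n$ and*

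$$L=\lambda_0F+\sum_{i=1}^n\lambda_iG_i+\sum_{j=1}^k\mu_jH_j\quad\text{is stationary at }\Omega^* .$$

*If $\Omega^*$ is regular, we may take $\lambda_0=1$.*

*Proof.* Each $G_i$ is continuous at $\Omega^*$. Inactive constraints may therefore be discarded and given the multiplier zero. Assume that all $G_i(\Omega^*)=0$, and write $G_0=F$ and $\Phi=(G_0,\dots,G_n,H_1,\dots,H_k)$.

Let $\psi(E)$ be the vector whose components are $mE$ and all the increments $\delta P_l(E)$ occurring in the expansions. Note that $mE$ is the increment of the analytic function $\rho(\cdot,\Omega^*)$. There is a linear map $T$ such that

$$\delta\Phi(E)=T\psi(E)+o(|\psi(E)|)\qquad\text{as }mE\to0. \tag{3.1}$$

Let $T_H$ denote the last $k$ components of $T$. Choose $\eta,M$ to serve in Definition 2.1 for all components of $\psi$ and of $T_H\psi$. By (ii) we may also suppose that $T_H\psi$ has a nondecreasing modulus of continuity $\omega$, with $\omega(0+)=0$, on $\{E:mE<\eta\}$. Put

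$$J=1+n+k+2k^2,\qquad\eta_0=\eta/(2J).$$

Lemma 2.3 will be applied componentwise with this $J$.

Let $Z$ be the set of all limits $\lim_\nu\sum_{E\in\mathcal E_\nu}\psi(E)$, where the $\mathcal E_\nu$ are packings of mass at most $\eta_0$ whose mesh tends to zero. Let $K$ be the convex cone generated by $TZ$.

*Step 1: reduction to separation.* It suffices to find a nonzero $(\lambda,\mu)$, with $\lambda\ge0$, which is nonnegative on $K$.

Indeed, suppose the corresponding $L$ is not stationary. There are then packings of arbitrarily small mesh on which $\sum\delta L(E)$ is below a fixed negative number. A packing of mesh less than $\eta_0/2$ splits into at most $1+2mX/\eta_0$ packings of mass at most $\eta_0$. So we may assume that our packings have mass at most $\eta_0$.

By Lemma 2.3(a), $\sum|\psi(E)|$ is bounded on them. The sums of the remainders in (3.1) therefore tend to zero, and a subsequence of $\sum\psi(E)$ converges to some $z\in Z$ with $(\lambda,\mu)\cdot Tz<0$. This is a contradiction.

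*Step 2: the alternative.* Assume that no such $(\lambda,\mu)$ exists. Then $K$ meets the convex set of vectors whose first $n+1$ components are negative and whose other components vanish. Otherwise a hyperplane separating the two sets would supply $(\lambda,\mu)$. By Carathéodory's theorem there are $z_a\in Z$ and $p_a\ge0$, indexed by a set $I$ with at most $1+n+k$ elements, such that $z=\sum p_az_a$ satisfies

$$y_i:=(Tz)_i<0\quad(i=0,\dots,n),\qquad T_Hz=0. \tag{3.2}$$

Moreover the convex cone generated by $T_HZ$ is all of $\mathbf R^k$. Otherwise it would lie in a half-space, giving a vector $(0,\mu)$ of the excluded kind. Express each of the $2k$ vectors $\pm e_j$ as a nonnegative combination of at most $k$ elements of $T_HZ$, and write $w=\sum_j\big(w_j^+e_j+w_j^-(-e_j)\big)$.

We obtain points $z_b\in Z$, indexed by a set $I'$ disjoint from $I$ with at most $2k^2$ elements. We also obtain $\beta>0$ and a continuous map $q:\{w\in\mathbf R^k:|w|\le\beta\}\to[0,1]^{I'}$ with

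$$\sum_{b\in I'}q_b(w)\,T_Hz_b=w. \tag{3.3}$$

If $k=0$, then $I'$ is empty and everything below concerning $w$ may be omitted.

*Step 3: a random perturbation.* Let $C_1$ be a constant for which Lemma 2.3(e) holds for the vector $\psi$. Fix $\epsilon\in(0,1)$ with

$$\|T\|(1+4C_1)\epsilon\le\tfrac12\min_i|y_i|. \tag{3.4}$$

For a large integer $Q$ put $s=1/Q$ and $t=s/\epsilon$.

For each $a\in I\cup I'$ choose packings $\mathcal E_{a,\nu}$ which define $z_a$. For given $\nu$, list all their members, with repetitions, as $(E_i)$. This family has multiplicity at most $J$, and its union has measure at most $\eta/2$. Attach to its members independent variables $\tau_i$, uniform on $(0,1]$. For $q\in[0,1]^{I'}$ define

$$A=\bigcup_{a\in I}\ \bigcup\{E_i\in\mathcal E_{a,\nu}:\tau_i\le tp_a\},\qquad 
D(q)=\bigcup_{b\in I'}\ \bigcup\{E_i\in\mathcal E_{b,\nu}:\tau_i\le sq_b\},$$

and let $B=D(1,\dots,1)$. All selection probabilities are $O(t)$, and $A$ and $B$ are independent.

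Since $\psi(E)\to0$ as $mE\to0$, Lemma 2.3(c) gives

$$\limsup_\nu\mathbb E|\psi(A)-tz|^2\le Ct^3$$

with $C$ independent of $Q$. If $Q$ is large, and then $\nu$ is large, it follows that $|\psi(A)-tz|\le\epsilon t$ with probability at least $3/4$.

Apply Lemma 2.3(e) conditionally on $A$. With probability at least $3/4$ we have $|\psi(A\cup D)-\psi(A)|\le4C_1s$ for all $D\subseteq B$. Hence, with probability at least $1/2$,

$$|\psi(A\cup D)-tz|\le(1+4C_1)\epsilon t\qquad\text{for all measurable }D\subseteq B. \tag{3.5}$$

*Step 4: a continuous family of corrections.* With $Q$ fixed, choose an integer $R$ such that

$$\omega(\eta/R)\le t^2,\qquad R^{-1}\sum_{b\in I'}|T_Hz_b|\le t^2 .$$

Call $q'\in[0,1]^{I'}$ a grid point if its coordinates are multiples of $1/R$. At a grid point, Lemma 2.3(b) and (3.2) show that the mean of $T_H\psi(A\cup D(q'))$ differs from $s\sum q'_bT_Hz_b$ by at most $Ct^2+o(1)$ as $\nu\to\infty$. By Lemma 2.3(d) its variance tends to zero. Thus there is $C_2$, independent of $Q$ and $R$, such that

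$$\Big|T_H\psi(A\cup D(q'))-s\sum_bq'_bT_Hz_b\Big|\le C_2t^2\qquad\text{at all grid points} \tag{3.6}$$

with probability tending to $1$ as $\nu\to\infty$.

For $b\in I'$ and $0\le l<R$, let $W_{b,l}$ be the union of those $E_i\in\mathcal E_{b,\nu}$ with $ls/R<\tau_i\le(l+1)s/R$. Its measure has mean at most $\eta_0/R$, and variance at most $\eta_0$ times the mesh. So, again with probability tending to $1$,

$$mW_{b,l}\le2\eta_0/R\qquad\text{for all }b,l. \tag{3.7}$$

Fix $\nu$ and an outcome for which (3.5), (3.6) and (3.7) all hold. Choose increasing families $W_{b,l}(v)\subseteq W_{b,l}$ with measure $v\,mW_{b,l}$. When $l_b/R\le q_b\le(l_b+1)/R$, put

$$D^*(q)=\bigcup_{b\in I'}\Big(\bigcup_{l<l_b}W_{b,l}\ \cup\ W_{b,l_b}(Rq_b-l_b)\Big).$$

This defines a continuous map of the cube into the subsets of $B$. By (3.7), $D^*(q)$ is within distance $\eta/R$ of $D(q')$, where $q'_b=l_b/R$. The choice of $R$ and (3.6) give

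$$\Big|T_H\psi(A\cup D^*(q))-s\sum_bq_bT_Hz_b\Big|\le(C_2+2)t^2,\qquad q\in[0,1]^{I'}. \tag{3.8}$$

*Step 5: the contradiction.* For every large $Q$ we now have a continuous family $E(w)=A\cup D^*(q(w))$, $|w|\le\beta$. Let $Q\to\infty$. By (3.5), $mE(w)\le|\psi(E(w))|=O(t)$. The remainder in (3.1) is therefore $o(t)$, uniformly in $w$. From (3.4) and (3.5),

$$\delta G_i(E(w))\le\tfrac12ty_i+o(t)<0,\qquad i=0,\dots,n .$$

From (3.3), (3.8) and $s=\epsilon t$,

$$s^{-1}H(\Omega^*\triangle E(w))=w+o(1),\qquad H=(H_1,\dots,H_k).$$

For large $Q$, the map $w\mapsto w-s^{-1}H(\Omega^*\triangle E(w))$ is thus continuous and takes the ball $|w|\le\beta$ into itself. By Brouwer's theorem it has a fixed point $w$, and there $H(\Omega^*\triangle E(w))=0$. The set $\Omega^*\triangle E(w)$ is feasible, lies at distance $O(t)$ from $\Omega^*$, and gives a smaller value of $F$. This contradicts local minimality, so the multipliers exist.

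Finally let $\Omega^*$ be regular and suppose $\lambda_0=0$. Stationarity along the packings in the first regularity condition forces $\lambda_1=\dots=\lambda_n=0$. The second condition then forces $\mu=0$, which is impossible. Hence $\lambda_0>0$, and we divide by it. Q.E.D.

*Remark.* The use of Brouwer's theorem for equality constraints which have an expansion at one point only follows Halkin [13].

**Corollary 3.3.** *Let $\Omega^*$ be a local minimum at which $F,G_i,H_j$ are differentiable, with derivatives $f,g^i,h^j$, and let the $H_j$ be continuous near $\Omega^*$. Then, with multipliers as in Theorem 3.2,*

$$\lambda_0f+\sum\lambda_ig^i+\sum\mu_jh^j\quad\text{separates }\Omega^* .$$

*If $k=0$ and some $\Omega_1$ satisfies $G_i(\Omega^*)+\int g^i(\chi_{\Omega_1}-\chi_{\Omega^*})\,dm<0$ for all $i$, we may take $\lambda_0=1$.*

*Proof.* Apply Theorem 3.2 and Proposition 3.1(i). In the last case, partitions of $\Omega_1\triangle\Omega^*$ with mesh tending to zero show that $\Omega^*$ is regular. Q.E.D.

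The last assertion of the corollary is [1, Theorem 2.3]. We next show that the holomorphic extension in Example 2.1 cannot be replaced by a smooth one.

**Example 3.1.** Split $X$ into sets $X_1,X_2$ of positive measure, and write $a=m(\Omega\cap X_1)$ and $b=m(\Omega\cap X_2)$. Let $u(a,b)=ab/(a+b)$, with $u(0,0)=0$, and put

$$F=-2a+b+4u(a,b),\qquad G=a-2b+4u(a,b).$$

If $a\ge b$ and $a>0$, then $G\ge a>0$. If $b>a$, then $F\ge b>0$. Thus $\varnothing$ is a global minimum of $F$ subject to $G\le0$, and partitions of $X_2$ show that it is regular. Stationarity of $\lambda_0F+\lambda_1G$, tested on partitions of $X_1$ and of $X_2$, requires $\lambda_1\ge2\lambda_0$ and $\lambda_0\ge2\lambda_1$. So there are no nonzero multipliers.

Nevertheless $F$ and $G$ are Lipschitz, and *they are restrictions of $C^\infty$ functionals on real $L_\infty$ whose derivatives of every order are bounded.* To see this, let $\varphi(v)=\exp(1-v^{-2})$, with $\varphi(0)=0$. Extend $a$ and $b$ by

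$$a(z)=\int_{X_1}\varphi(z)\,dm,\qquad b(z)=\int_{X_2}\varphi(z)\,dm,\qquad s(z)=a(z)+b(z).$$

These functionals are smooth and bounded, and $s(z)>0$ for $z\ne0$. For each $j$ and each $\gamma\in(0,1)$ we have $|\varphi^{(j)}|\le C\varphi^\gamma$ on $\mathbf R$. By Hölder's inequality, the $j$-th derivatives of $a$ and $b$ have norms $O(s^\gamma)$.

By homogeneity, the derivatives of $u$ of order $l$ are $O(s^{1-l})$. Take $\gamma=1-1/(2j)$. For $z\neq0$ the chain rule bounds the $j$-th derivative of $u(a(z),b(z))$ by

$$C\sum_{l=1}^js^{1-l+l\gamma}\le C's^{1/2}.$$

Since $s(z)\le mX\cdot\varphi(\|z\|_\infty)$, the function and all these derivatives are $o(\|z\|_\infty)$ at the origin. The function is therefore smooth there also.

For a differentiable $L$, stationarity implies $\delta L(E)\ge-o(mE)$ for all small $E$. The next example shows that this cannot be demanded in Theorem 3.2, so that the set $N$ in Proposition 3.1(ii) is needed.

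**Example 3.2.** Take disjoint sets $S_1,S_2,\dots$ with $mS_l=10^{-l}mX$. Put $s_l=m(\Omega\cap S_l)/mS_l$ and

$$F(\Omega)=m\Omega-3\sum_{l\text{ odd}}s_l^2\,mS_l,\qquad G(\Omega)=m\Omega-3\sum_{l\text{ even}}s_l^2\,mS_l .$$

Both are restrictions of continuous quadratic polynomials on $L_2$.

If all $s_l\le1/3$, then $F\ge0$. Otherwise let $l$ be the first index with $s_l>1/3$. The earlier sets contribute nonnegative amounts to $F$ and $G$, as does the part of $\Omega$ outside $\bigcup S_j$. The later sets contribute at least $-2\sum_{j>l}mS_j=-\frac29mS_l$. The set $S_l$ contributes more than $\frac13mS_l$ to $G$ if $l$ is odd, and to $F$ if $l$ is even. So $G>0$ or $F>0$, and $\varnothing$ is a global minimum of $F$ subject to $G\le0$.

But $(\delta F(S_l),\delta G(S_l))/mS_l$ alternates between $(-2,1)$ and $(1,-2)$. Hence no nonzero nonnegative multipliers give $\delta L(E)\ge-o(mE)$.

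## 4. A Special Case

We return to functions of the kind in Example 1.1, for which stationarity can be written explicitly. Let $X\subseteq\mathbf R^d$ be bounded and carry Lebesgue measure. Functions on $X$ are extended by zero.

Let $a$ be a continuous, real, even function on the unit sphere, extended to be homogeneous of degree zero. Let $S_a$ be the operator on $L_2(\mathbf R^d)$ which multiplies the unitary Fourier transform by $a$. Consider set functions

$$P(\Omega)=c+\int_\Omega f\,dm+\langle S_a\chi_\Omega,\chi_\Omega\rangle,\qquad c\in\mathbf R,\quad f\in L_1 . \tag{4.1}$$

They form a linear space, and each of them is analytic and uniformly continuous.

**Theorem 4.1** (Necessary and sufficient condition). *Let $F,G_i,H_j$ all have the form (4.1), and let $\Omega^*$ be feasible and regular. The following are equivalent.*

(i) *$\Omega^*$ is a local minimum.*

(ii) *There are $\lambda_i\ge0$ and $\mu_j$, with $\lambda_iG_i(\Omega^*)=0$, such that the data $f,a$ of $L=F+\sum\lambda_iG_i+\sum\mu_jH_j$ satisfy*

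$$\sigma\,(f+2S_a\chi_{\Omega^*})+\min_{|\xi|=1}a(\xi)\ge0\qquad\text{a.e. on }X .$$

(iii) *$\Omega^*$ is a global minimum.*

*Proof.* For $L$ of the form (4.1) put $\ell=\sigma(f+2S_a\chi_{\Omega^*})$. Then

$$\delta L(E)=\int_E\ell\,dm+\langle S_a(\sigma\chi_E),\sigma\chi_E\rangle. \tag{4.2}$$

By Plancherel's theorem the last term is at least $(\min a)\,mE$. Under (ii), therefore, $\delta L\ge0$. Every feasible $\Omega$ then satisfies $F(\Omega)\ge L(\Omega)\ge L(\Omega^*)=F(\Omega^*)$. So (ii) implies (iii), which implies (i).

Assume (i), and take $L$ from Theorem 3.2 with $\lambda_0=1$. Almost every $x\in X$ satisfies Proposition 3.1(iii), is a Lebesgue point of $\ell$, and is a density point of $Y$, where $Y$ is whichever of $\Omega^*$ and $X\setminus\Omega^*$ contains $x$.

For a box $\Lambda$ put $E_r=(x+r\Lambda)\cap Y$. Then $\sigma$ is constant on $E_r$, and $\|\chi_{E_r}-\chi_{x+r\Lambda}\|_2^2=o(r^d)$. Since $S_a$ commutes with translations and dilations, (4.2) gives

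$$\lim_{r\to0}\frac{\delta L(E_r)}{r^d|\Lambda|}=\ell(x)+\frac{\langle S_a\chi_\Lambda,\chi_\Lambda\rangle}{|\Lambda|}. \tag{4.3}$$

This limit is nonnegative by Proposition 3.1(iii).

Choose orthonormal coordinates with first axis along a unit vector $e$, and take $\Lambda=[0,\epsilon]\times[0,1]^{d-1}$. The last quotient in (4.3) equals

$$\int a(\xi_1/\epsilon,\xi_2,\dots,\xi_d)\,|\hat\chi_{[0,1]^d}(\xi)|^2\,d\xi .$$

By dominated convergence it tends to $a(e)$ as $\epsilon\to0$. Thus $\ell(x)+a(e)\ge0$ for every $e$, which is (ii). Q.E.D.

*Remark.* Formula (4.3) holds almost everywhere for any function of the form (4.1) and any $\Omega^*$. For a differentiable set function the limit would not depend on $\Lambda$. Hence (4.1) is differentiable at no set unless $a$ is constant. The term $\min a$ in (ii) is the correction to formal separation, and it depends nonlinearly on the multipliers.

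## 5. Concluding Remarks

Continuity of the equality constraints cannot be omitted, even in Corollary 3.3. In the notation of Example 3.1, let $H=a-b$ when $a\ne b$ and $H=(a+b)^2$ when $a=b$, and let $F=-m\Omega$. The only set with $H=0$ is $\varnothing$, and both functions are differentiable there. Separation would require $-\lambda_0+\mu\ge0$ and $-\lambda_0-\mu\ge0$, and hence $\lambda_0=\mu=0$.

Uniformity of the expansions of the $H_j$ was used only in Step 4 of the proof of Theorem 3.2. We do not know whether it can be dropped. The constants in Lemma 2.3 are applied one component at a time, and the argument does not cover infinitely many constraints.
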